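# The Sample Complexity of Positional Ranking Losses when Labels Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking from incomplete training data, in which each of $K$ labels is deleted independently with a known probability $p$. The loss is $\sum_j h(|\sigma(j)-\sigma'(j)|)$, where $h$ is concave and nondecreasing with $h(0)=0$ and $h(1)=1$. This class contains the Hamming distance and Spearman's footrule. For fixed $p$ and no features, we determine the worst-case number of observations needed to come within a given factor of the Bayes risk, up to polynomial factors and constants in the exponent. A factor $1+\varepsilon$, for small $\varepsilon$, takes $\exp\Theta(\min\{K,\,K/(\varepsilon h(K))\})$ observations. A second formula covers large factors, up to a constant in the factor. For the Hamming distance, it shows that the best factor attainable from $N\ge K^{C}$ observations is $\Theta(1+(K/\log N)^{1/3})$. The upper bounds come from an extension of the Hamming embedding to incomplete rankings, decoded in polynomial time. With features, this embedding satisfies a comparison inequality with factor $1+\varepsilon$.

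## 1. Introduction

In label ranking, a learner maps each instance to an ordering of $K$ labels, such as candidate algorithms for a dataset or products for a customer. Training rankings rarely involve every label. The usual experimental protocol models this by deleting each label independently with probability $p$ and keeping the order of the others (Cheng et al. (2009, 2010)).

Korba et al. (2018) treat label ranking as least squares regression on an embedding of permutations, followed by a pre-image step. Their Kemeny embedding records pairwise comparisons. It extends easily to incomplete rankings, but its pre-image problem is NP-hard. Their Hamming embedding records positions. It is consistent and has a polynomial-time pre-image, but they observe that it resists extension to incomplete rankings (their Section 4.4). Deletion preserves the comparisons between surviving labels, while it blurs their positions. The question is whether a better embedding can undo this blur, and at what cost in data.

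We answer this question for all concave positional losses, when $p$ is known and bounded away from 1. Our contributions are the following.

1. We construct an embedding of incomplete rankings whose pre-image is an assignment problem, and whose risk is within a factor $1+\varepsilon$ of the Bayes risk, up to regression errors.
2. In the problem without features, we prove upper and lower bounds on the sample size with matching exponents, both for factors close to 1 and for large factors. The lower bounds hold for every learner, so they also apply with features.
3. We deduce that familiar losses behave very differently. For fixed $p$, a factor $1+\varepsilon$ takes polynomially many observations for Kendall's $\tau$. For the footrule, which is within a factor 2 of Kendall's $\tau$, the exponent is $\Theta(\min\{K,1/\varepsilon\})$. For the Hamming distance, every constant factor takes $e^{\Omega(K)}$ observations.

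Section 2 gives notation and earlier work, and Section 3 sets up the problem. Section 4 builds the embedding. Section 5 states the guarantees, and Section 6 applies them to standard losses. The proofs of the theorems are in Section 8.

## 2. Preliminaries

### 2.1 Mathematical background and notation

Write $[K]=\{1,\dots,K\}$, with $K\ge2$. A full ranking is a permutation $\sigma\in\mathfrak S_K$, and $\sigma(j)$ is the rank of label $j$. An incomplete ranking $\bar\sigma$ consists of a set $S\subseteq[K]$ and the order that $\sigma$ induces on $S$. Throughout, $0<p<1$ and $q=1-p$. The letter $i$ is the imaginary unit. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

Kendall's distance $\Delta_\tau$ counts discordant pairs. We use two classical facts.

- $\Delta_\tau(\sigma,\sigma')\le\sum_j|\sigma(j)-\sigma'(j)|$ (Diaconis and Graham (1977)).
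- For every $m\ge0$ there is a nonnegative trigonometric polynomial $J_m$ of degree at most $m$ with $\int_{-\pi}^{\pi}J_m=1$ and $\int_{-\pi}^{\pi}|\theta|J_m(\theta)\,d\theta\le C/(m+1)$. The Jackson kernel is an example (DeVore and Lorentz (1993)).

### 2.2 Related work

Methods for incomplete rankings include pairwise decomposition (Hüllermeier et al. (2008)), parametric models (Cheng et al. (2009, 2010)) and labelwise losses minimized over completions (Cheng and Hüllermeier (2013)). Sibony et al. (2015) describe the information carried by the marginals on subsets of labels, and Fahandar et al. (2017) study rank-dependent deletion. For the Hamming loss, one can discard every observation with a missing label, at a cost of $q^{-K}$. We know of no earlier distribution-free bound that improves on this, and of no matching lower bound. Our comparison inequality has the form of those of Ciliberto et al. (2016) and Korba et al. (2018).

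Several tools come from other problems. Inverting an erasure channel through generating functions on a disc is standard in population recovery (Moitra and Saks (2013), Polyanskiy et al. (2017), De et al. (2020)). Damping an unbiased estimator by a binomial tail is used to estimate unseen species (Efron and Thisted (1976), Orlitsky et al. (2016)). Locating a dominant atom through its characteristic function, and hiding it by matching low frequencies, appear in the estimation of a null distribution (Cai and Jin (2010), Kotekal and Gao (2024)).

What is specific to rankings is that the noise in a label's position can be reduced to the number of its disagreements with a learned reference. This number is controlled by the Bayes risk itself, which determines the exponents below.

## 3. Structured prediction from incomplete rankings

### 3.1 Learning problem

A pair $(x,\sigma)$ is drawn from an unknown distribution $P$. Each label is put in $S$ with probability $q$, independently of the other labels and of $(x,\sigma)$. The learner knows $p$ and observes independent copies of $(x,\bar\sigma)$. A predictor $s$ has risk
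$$\mathcal E(s)=\mathbb E\,\Delta(s(x),\sigma),$$
measured against the full ranking. We write $s^*$ for a minimizer and $\mathcal E^*=\mathcal E(s^*)$.

To isolate the cost of missing labels, we measure sample complexity without features. Then $P$ is a distribution on $\mathfrak S_K$ and $s$ is a single ranking. Let $N(\rho)$ be the least number of observations from which some learner, possibly randomized, outputs for every $P$ a ranking $\widehat s$ such that
$$\mathbb P\{\mathcal E(\widehat s)\le\rho\,\mathcal E^*\}\ge 2/3 .$$
Point masses show that $N(\rho)\ge1$.

### 3.2 Positional losses

Let $h:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $h(u)=u$ on $[0,1]$. Only the values at integers enter the loss
$$\Delta_h(\sigma,\sigma')=\sum_{j=1}^K h(|\sigma(j)-\sigma'(j)|).$$
Since $h$ is subadditive, $\Delta_h$ is a metric. The choice $h(u)=\min(u,1)$ gives the Hamming distance, and $h(u)=u$ gives the footrule. Set
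$$\gamma(u)=\frac{h(u)}u,\qquad \kappa=\frac K{h(K)} .$$
The function $\gamma$ is nonincreasing. Concavity gives, for $u\ge0$ and $T>0$,
$$\min(1,u/T)\le \frac{h(u)}{h(T)}\le 1+\frac uT,\qquad\text{and}\qquad \Delta_\tau\le\kappa\,\Delta_h . \tag{1}$$
Unless stated otherwise, the loss is $\Delta_h$.

## 4. Output embeddings for incomplete rankings

### 4.1 The Fourier embedding

Let $\mathcal T=\{\pi k/K:-K<k\le K\}$. There are weights $\nu_t\ge0$ such that, for all integers $|D|\le K$,
$$h(|D|)=\sum_{t\in\mathcal T}\nu_t(1-\cos tD),\qquad \sum_t\nu_t=h(K),\qquad \sum_t\nu_t(1-\cos t)=1. \tag{2}$$
Indeed, on $\{0,\dots,K\}$ the function $h$ is a nonnegative combination of the functions $\min(\cdot,b)$, $b\in[K]$. For each of these, (2) follows from
$$b-\min(|D|,b)=\frac1{2K}\sum_{t\in\mathcal T}\Big|\sum_{y=1}^b e^{ity}\Big|^2\cos tD .$$

Define $\phi(\sigma)=(e^{it\sigma(j)})_{j\in[K],\,t\in\mathcal T}$ and $\langle u,v\rangle=\operatorname{Re}\sum_{j,t}\nu_t u_{j,t}\overline{v_{j,t}}$. Then $\|\phi(\sigma)\|^2=Kh(K)$ and
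$$\Delta_h(\sigma,\sigma')=Kh(K)-\langle\phi(\sigma),\phi(\sigma')\rangle=\tfrac12\|\phi(\sigma)-\phi(\sigma')\|^2 .$$
For the Hamming distance, $\phi$ is a Fourier transform of the permutation matrix.

### 4.2 The Kemeny embedding as a reference

For $j<l$, the variable $q^{-2}\mathbb I\{j,l\in S\}\operatorname{sign}(\sigma(l)-\sigma(j))$ is observable. Up to scaling, these variables form the zero-filled Kemeny embedding of Korba et al. (2018). Their means are $M_{jl}=\mathbb E\operatorname{sign}(\sigma(l)-\sigma(j))$.

The signs of an estimate $\widehat M$, with ties broken arbitrarily, define a tournament $A$. It need not be transitive. Let $A_j$ be the set of labels that $A$ places before $j$, and put
$$X_j^+=\#\{l\notin A_j:\sigma(l)<\sigma(j)\},\qquad X_j^-=\#\{l\in A_j:\sigma(l)>\sigma(j)\}.$$
Let $X_j=X_j^++X_j^-$. We have
$$\sigma(j)=1+|A_j|+X_j^+-X_j^- . \tag{3}$$

**Lemma 1.** *In the problem without features, fix $\widehat M$ and let $\xi_{jl}=|\widehat M_{jl}-M_{jl}|$. Then*
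$$\sum_j\mathbb EX_j\le4\kappa\,\mathcal E^*+6\sum_{j<l}\xi_{jl}^2\,\mathbb I\{\xi_{jl}>1/3\}.$$

*Proof.* The left side is twice the expected number of pairs on which $\sigma$ and $A$ disagree. Let $\mu_{jl}=(1-|M_{jl}|)/2$. The probability of disagreement on a pair is either $\mu_{jl}$ or $\mu_{jl}+|M_{jl}|$, and in the second case $|M_{jl}|\le\xi_{jl}$. It is therefore at most $2\mu_{jl}$ if $\xi_{jl}\le1/3$, and at most $\mu_{jl}+3\xi_{jl}^2$ otherwise. Finally, $\sum_{j<l}\mu_{jl}\le\mathbb E\Delta_\tau(s^*,\sigma)\le\kappa\mathcal E^*$ by (1). ∎

### 4.3 Extension to incomplete rankings

When $j\in S$, we observe the numbers $Y_j^\pm$ of labels counted by $X_j^\pm$ that survive. Given $\sigma$, these are independent $\mathrm{Bin}(X_j^\pm,q)$ variables. The next lemma estimates the exponential of (3). Its bias is small at low frequencies and for labels that mostly agree with $A$.

**Lemma 2.** *There is a universal constant $C_0$ such that the following holds with $a=C_0p/q^3$. For every real $t$ and integer $m\ge0$, there is a function $F_t$ on $\mathbb N^2$, with $|F_t|\le3^{m+1}$, such that for all $X^\pm\in\mathbb N$ and independent $Y^\pm\sim\mathrm{Bin}(X^\pm,q)$,*
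$$\big|\mathbb EF_t(Y^+,Y^-)-e^{it(X^+-X^-)}\big|\le\frac{a(1-\cos t)(X^++X^-)}{m+1}.$$
*If $|t|\le q/2$, then moreover $\mathbb EF_t(Y^+,Y^-)=\psi\, e^{it(X^+-X^-)}$ for some $\psi\in[0,1]$ depending on $t$ and $X^\pm$.*

The construction is in Section 8.1. Given $A$ and $m$, we embed an incomplete ranking by
$$\Phi(\bar\sigma)_{j,t}=q^{-1}\,\mathbb I\{j\in S\}\;e^{it(1+|A_j|)}\,F_t(Y_j^+,Y_j^-).$$
Every coordinate has modulus at most $3^{m+1}/q$. By (3),
$$\big|\mathbb E[\Phi(\bar\sigma)_{j,t}\mid\sigma]-e^{it\sigma(j)}\big|\le\frac{a(1-\cos t)X_j}{m+1}. \tag{4}$$

### 4.4 The pre-image problem

For factors close to 1, we use the frequencies in $\mathcal T$ and the decoder
$$d(g)\in\operatorname*{argmax}_{s\in\mathfrak S_K}\langle\phi(s),g\rangle .$$

For large factors, we use only the phases of low frequencies. Let $\mathcal S=\{2/q,4/q,8/q,\dots,T_{\max}\}$, where $T_{\max}$ is the first term that is at least $K+\sqrt{aK}$. Let $\eta=1/(64T_{\max})$. Given estimates $\widehat g_{j,T}$ of $\mathbb E\Phi_{j,1/T}$ for $T\in\mathcal S$, choose
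$$\widehat r_j\in\operatorname*{argmin}_{r\in[K]}\ \max_{T\in\mathcal S}\ h(T)\Big(\big|\widehat g_{j,T}-|\widehat g_{j,T}|\,e^{ir/T}\big|-2\eta\Big)_+ . \tag{5}$$
Then output a ranking $\widehat s$ that minimizes $\sum_jh(|\widehat s(j)-\widehat r_j|)$.

## 5. Computational and theoretical analysis

### 5.1 Theoretical guarantees

We begin with the problem with features. A first regression $\widehat g_1$ estimates $g_1^*(x)=(M_{jl}(x))_{j<l}$ and defines a tournament $A(x)$. A second regression $\widehat g_2$ estimates $g_2^*(x)=\mathbb E[\Phi(\bar\sigma)\mid x]$, where $\Phi$ is built from $A(x)$. Their excess least squares risks are $e_k=\mathbb E\|\widehat g_k(x)-g_k^*(x)\|^2$, in the Euclidean norm for $k=1$ and in the norm of Section 4.1 for $k=2$.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $m=\lfloor8a\kappa/\varepsilon\rfloor$. For every $P$ and all measurable $\widehat g_1,\widehat g_2$,*
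$$\mathcal E(d\circ\widehat g_2)\le(1+\varepsilon)\,\mathcal E^*+2\varepsilon\, e_1+2\sqrt{Kh(K)\,e_2}.$$

The price is the size of $\Phi$, which can be exponential in $\kappa/\varepsilon$. The next theorem shows that no method avoids an exponential cost.

**Theorem 2.** *Let $L=\min\{K,\kappa/\varepsilon\}$. There are universal constants $c,C,\varepsilon_0>0$ such that, for all $K$, $h$ and $p$:*

*(i) if $0<\varepsilon\le1$, then $N(1+\varepsilon)\le\big(CK/(q\varepsilon)\big)^C\exp(CpL/q^3)$;*

*(ii) if $0<\varepsilon\le\varepsilon_0$, then $N(1+\varepsilon)\ge c\sqrt p\,\exp(cpL)$.*

For large factors, the whole shape of $h$ matters. Define
$$\Lambda(\rho)=\frac\kappa\rho\,\sup\Big\{\frac{h(\delta)}{T^2}\ :\ \delta\in[K],\ T\ge1,\ \gamma(T)\le\frac{\gamma(\delta)}\rho\Big\},$$
with $\sup\emptyset=0$.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $K$, $h$, $p$ and $\rho\ge1$:*

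*(i) $N(C\rho/q)\le(CK/q)^C\exp\big(Cp\,\Lambda(\rho)/q^3\big)$;*

*(ii) $N(\rho)\ge c\sqrt p\,\exp\big(cp\,\Lambda(C\rho)\big)$.*

For the Hamming distance, $\Lambda(\rho)=K/\rho^3$. To see why, consider a long block of labels that keep their order, and $n=K/\rho$ other labels that fall at random on either side of it. The offset of the block takes one value with probability $1-O(1/\rho)$, so the Bayes risk is $O(K/\rho)$. Missing the offset by one costs order $K$. The exceptional probability is enough to mask the offset at all frequencies below $1/\rho$. Deletion damps the higher frequencies by $\exp(-\Omega(pn/\rho^2))$.

### 5.2 Algorithmic complexity

Both decoders end with one assignment problem, which takes $\mathcal O(K^3)$ operations (Kuhn (1955)). A value of $F_t$ is computed from power series truncated at degree $m$, and $m$ is at most logarithmic in the sample sizes used. The learners of Theorems 2(i) and 3(i) thus perform a number of arithmetic operations that is polynomial in $K$ and in the number of observations.

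## 6. Consequences for standard losses

Fix $p$, and fix $0\le\alpha<1$. For $h(u)=\min(u,u^\alpha)$, the supremum in $\Lambda$ is attained at $\delta=1$ and $T=\rho^{1/(1-\alpha)}$. Theorems 2 and 3 then give Table 1. For $2\le\rho\le C/q$, and for the footrule, the upper bound in the last column is Theorem 2(i) with $\varepsilon=1$.

| Loss | Factor $1+\varepsilon$, $\varepsilon\le\varepsilon_0$ | Factor $\rho\ge2$ |
|---|---|---|
| Hamming | $K$ | $K/\rho^3$ |
| $h(u)=\min(u,u^\alpha)$ | $\min\{K,K^{1-\alpha}/\varepsilon\}$ | $K^{1-\alpha}\rho^{-(3-\alpha)/(1-\alpha)}$ |
| Footrule | $\min\{K,1/\varepsilon\}$ | $0$ |
| Kendall's $\tau$ | $0$ | $0$ |

Table 1: The value of $\log N$, up to constant factors and an additive term $O(\log(K/\varepsilon))$, or $O(\log K)$ in the last column. Constants depend on $p$ and $\alpha$.

The last row is elementary and ignores computation. Polynomially many observations estimate every $M_{jl}$ accurately enough to give excess Kendall risk at most $\varepsilon/10$. The last step of Section 8.3 turns this into a factor $1+\varepsilon$.

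Theorem 2 also gives a dichotomy. For fixed $p$ and fixed $\varepsilon\le\varepsilon_0$, the quantity $N(1+\varepsilon)$ is polynomial in $K$ if and only if $h(K)=\Omega(K/\log K)$.

**Corollary 4.** *Let $p\le p_0<1$. There is a constant $C'$, depending only on $p_0$, such that the best factor attainable from $N\ge K^{C'}$ observations under the Hamming distance is*
$$\Theta\Big(1+\big(pK/\log N\big)^{1/3}\Big),$$
*with constants depending only on $p_0$. The same holds for the Cayley distance.*

*Proof.* For the upper bound, apply Theorem 3(i) with the least $\rho\ge1$ such that $CpK/(q\rho)^3\le\frac12\log N$. The lower bound is trivial if $pK<1$. Otherwise $\sqrt p\ge1/N$, and Theorem 3(ii) gives $pK/\rho^3=O(\log N)$ for every attainable factor $\rho$. The Cayley distance lies between half the Hamming distance and the Hamming distance, so its best factor differs by at most a factor 2. ∎

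## 7. Conclusion

The Hamming embedding can be extended to incomplete rankings without losing its polynomial-time pre-image. For every concave positional loss, the extension has the optimal exponent of sample size in the sense of Theorems 2 and 3, when $p$ is bounded away from 1. For the Hamming loss itself this exponent is large, so the difficulty noticed by Korba et al. (2018) is statistical and affects every learner. The sharp dependence on $q$ as $q\to0$, and deletion that depends on the ranking, remain open.

## 8. Supplementary material

### 8.1 Proof of Lemma 2

Write $X=X^++X^-$ and $D=X^+-X^-$. For $Y\sim\mathrm{Bin}(n,q)$ and complex $z$, we have $\mathbb E((z-p)/q)^Y=z^n$.

Suppose that $z(\zeta)$ and $w(\zeta)$ are analytic near the closed unit disc, and that
$$|z(\zeta)-p|\le q,\qquad|w(\zeta)-p|\le q\qquad\text{for }|\zeta|\le1/3. \tag{6}$$
Write $f(\zeta)=z(\zeta)^{X^+}w(\zeta)^{X^-}=\sum_kf_k\zeta^k$. The $k$-th Taylor coefficient of
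$$\Big(\frac{z(\zeta)-p}q\Big)^{Y^+}\Big(\frac{w(\zeta)-p}q\Big)^{Y^-}$$
has mean $f_k$. By (6) and Cauchy's estimate, its modulus is at most $3^k$. Hence every sum $\sum_{k\le m}c_kf_k$, with fixed coefficients $|c_k|\le1$, is the mean of a function of $(Y^+,Y^-)$ bounded by $3^{m+1}$. It remains to choose $z$, $w$ and the $c_k$.

*Case 1: $5p(1-\cos t)\le q^2$.* This case includes all $|t|\le q/2$. Let $\beta=5p(1-\cos t)/q\le q$, and take
$$z=(1-\beta+\beta\zeta)e^{it},\qquad w=(1-\beta+\beta\zeta)e^{-it}.$$
We have
$$|(1-\beta)e^{\pm it}-p|^2=(q-\beta)^2+2p(1-\beta)(1-\cos t)\le(q-\beta)^2+\tfrac25q\beta .$$
Also $(q-\beta/3)^2-(q-\beta)^2\ge\frac49q\beta$. Thus $|(1-\beta)e^{\pm it}-p|\le q-\beta/3$, and (6) holds.

Take all $c_k=1$. The mean is $\psi e^{itD}$ with $\psi=\mathbb P\{\mathrm{Bin}(X,\beta)\le m\}$. Markov's inequality gives $1-\psi\le\beta X/(m+1)$, as required.

*Case 2: $5p(1-\cos t)>q^2$.* Let $G(v)=(v+p)/(1+pv)$, an automorphism of the unit disc. Choose $|v_0|=1$ with $G(v_0)=e^{it}$, and take $z=G(v_0\zeta)$ and $w=G(\overline{v_0}\zeta)$. For $|v|\le1/3$,
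$$|G(v)-p|=\frac{|v|(1-p^2)}{|1+pv|}\le\frac{q(1+p)}{3-p}\le q,$$
so (6) holds.

On the unit circle, $|G|=1$ and $|G'|\le2/q$. Therefore $\theta\mapsto f(e^{i\theta})$ is $(2X/q)$-Lipschitz, and $f(1)=e^{itD}$. Take $c_k=\int e^{ik\theta}J_m(\theta)\,d\theta$. The mean is then $\int f(e^{i\theta})J_m(\theta)\,d\theta$, which is within $CX/(q(m+1))$ of $f(1)$. In this case $1/q\le5p(1-\cos t)/q^3$, which completes the proof. ∎

### 8.2 Proof of Theorem 1

Condition on $x$. Let $g^*=\mathbb E\Phi$ and $\bar\phi=\mathbb E\phi(\sigma)$. By (2) and (4), every ranking $s$ satisfies
$$|\langle\phi(s),g^*-\bar\phi\rangle|\le\frac a{m+1}\sum_j\mathbb EX_j .$$
For any $g$, the definition of $d$ gives
$$\mathcal E(d(g))-\mathcal E^*=\langle\phi(s^*)-\phi(d(g)),\bar\phi\rangle\le\langle\phi(s^*)-\phi(d(g)),\bar\phi-g\rangle .$$
Consequently,
$$\mathcal E(d(g))-\mathcal E^*\le\frac{2a}{m+1}\sum_j\mathbb EX_j+2\sqrt{Kh(K)}\,\|g-g^*\| . \tag{7}$$
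We have $2a/(m+1)\le\varepsilon/(4\kappa)$ and $\kappa\ge1$. Insert Lemma 1, integrate over $x$ and apply Jensen's inequality. ∎

### 8.3 Proof of Theorem 2(i)

Use $\lceil90K^2/q^2\rceil$ observations to form the empirical mean $\widehat M$. Each coordinate has variance at most $q^{-2}$ per observation. By Markov's inequality, with probability at least $0.9$ all $\xi_{jl}$ are at most $1/3$. Lemma 1 then gives
$$\sum_j\mathbb EX_j\le4\kappa\,\mathcal E^* . \tag{8}$$

Take $m=\lfloor80a\kappa/\varepsilon\rfloor$. Let $\widehat g$ be the mean of $\Phi$ over $N'$ fresh observations, so that
$$\mathbb E\|\widehat g-g^*\|^2\le Kh(K)\,9^{m+1}/(q^2N').$$
For $N'\ge CK^49^{m+1}/(q\varepsilon)^2$, the last term of (7) is at most $\varepsilon/10$ with probability at least $0.9$. With probability at least $0.8$, the ranking $\widehat s=d(\widehat g)$ thus satisfies
$$\mathcal E(\widehat s)\le(1+\varepsilon/10)\,\mathcal E^*+\varepsilon/10 . \tag{9}$$
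This sample size has the required form when $L=\kappa/\varepsilon$.

When $L=K$, replace $\Phi$ by $q^{-K}\mathbb I\{S=[K]\}\phi(\sigma)$. This embedding is unbiased, and its coordinates are bounded by $q^{-K}\le e^{pK/q}$. The same argument gives (9).

If $\mathcal E^*\ge1/4$, then (9) implies $\mathcal E(\widehat s)\le(1+\varepsilon)\mathcal E^*$. Otherwise $\Delta_h(\widehat s,s^*)\le\mathcal E(\widehat s)+\mathcal E^*<1$, so $\widehat s=s^*$. ∎

### 8.4 Proof of Theorem 3(i)

Choose $A$ as in Section 8.3, so that (8) holds with probability at least $0.9$. Take $m=\lfloor4a\Lambda(\rho)\rfloor$. By Chebyshev's inequality and a union bound, $(CK/q)^C9^m$ fresh observations estimate every $\mathbb E\Phi_{j,1/T}$, $T\in\mathcal S$, to within $\eta$ with probability at least $0.9$. Assume that both events hold.

Fix a label $j$, and put
$$r=s^*(j),\qquad \ell_j=\mathbb Eh(|\sigma(j)-r|),\qquad U=\sqrt{a\,\mathbb EX_j/(m+1)} .$$
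Note that $\sum_j\ell_j=\mathcal E^*$.

For $T\in\mathcal S$, Lemma 2 gives $\mathbb E\Phi_{j,1/T}=\mathbb E[\psi e^{i\sigma(j)/T}]$. Here $\psi\in[0,1]$ depends on $\sigma$, and $\bar\psi=\mathbb E\psi\ge1-U^2/(2T^2)$. By (1),
$$\mathbb E|e^{i\sigma(j)/T}-e^{ir/T}|\le2\ell_j/h(T).$$
Therefore
$$|\widehat g_{j,T}-\bar\psi e^{ir/T}|\le2\ell_j/h(T)+\eta . \tag{10}$$
The same bound holds for $\big||\widehat g_{j,T}|-\bar\psi\big|$. So the objective in (5) is at most $4\ell_j$ at $r$, and hence also at $\widehat r_j$. Writing $\delta=|\widehat r_j-r|$, we obtain
$$|\widehat g_{j,T}|\,|e^{i\delta/T}-1|\le8\ell_j/h(T)+4\eta\qquad\text{for all }T\in\mathcal S. \tag{11}$$

Suppose $\delta\ge1$. Let $T$ be the least element of $\mathcal S$ with $T\ge\max(\delta,U)$. It exists because $U\le\sqrt{aK}$. We claim that
$$\delta\,\gamma(T)\le128\,\ell_j . \tag{12}$$
If $\ell_j\ge h(T)/16$, this follows from $\delta\gamma(T)\le h(T)$. Otherwise, (10) and $\bar\psi\ge1/2$ give $|\widehat g_{j,T}|\ge1/4$. Moreover, $|e^{i\delta/T}-1|\ge\delta/(2T)$ and $4\eta\le\delta/(16T)$. Then (11) yields $\delta/(16T)\le8\ell_j/h(T)$, which is (12).

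We now distinguish two cases.

- If $\gamma(T)\ge q\gamma(\delta)/(2\rho)$, then (12) gives $h(\delta)\le256\rho\,\ell_j/q$.
- Otherwise, $(\delta,T)$ is feasible in the definition of $\Lambda(\rho)$. Also $T>2\delta/q$, since $\gamma(T)\ge h(\delta)/T$. The minimality of $T$ then forces $T\le2U$. Hence
$$h(\delta)\le\frac{\rho\Lambda(\rho)T^2}\kappa\le\frac{4a\Lambda(\rho)}{m+1}\cdot\frac{\rho\,\mathbb EX_j}\kappa\le\frac{\rho\,\mathbb EX_j}\kappa .$$

Summing over $j$ and using (8) gives
$$\sum_jh(|\widehat r_j-s^*(j)|)\le260\rho\,\mathcal E^*/q .$$
By its definition, $\widehat s$ satisfies the same bound as $s^*$. The triangle inequality gives $\Delta_h(\widehat s,s^*)\le520\rho\,\mathcal E^*/q$, and so $\mathcal E(\widehat s)\le521\rho\,\mathcal E^*/q$. ∎

### 8.5 Two distributions that deletion cannot separate

**Lemma 5.** *There is a universal constant $C_1\ge5$ with the following property. Let $n,\delta\ge1$ be integers of the same parity, and let $C_1\delta\le T\le\sqrt{pn}$. Put $z_0=(n-\delta)/2$ and $z_1=(n+\delta)/2$. Then there are distributions $\mu_0,\mu_1$ on $\{0,\dots,n\}$ such that:*

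*(a) $\mu_b(z_b)\ge0.9$ and $\sum_z\mu_b(z)h(|z-z_b|)\le C_1\delta\gamma(T)$, for $b=0,1$;*

*(b) if $y\in\{0,1\}^n$ is uniform given its weight $|y|\sim\mu_b$, and each coordinate is erased independently with probability $p$, then the two resulting laws are within total variation $Cp^{-1/2}e^{-pn/(10T^2)}$.*

*Proof.* Fix an even real Schwartz function $\chi$ whose Fourier transform $\widehat\chi$ takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $z\in\mathbb Z$, put
$$v(z)=\frac1T\Big[\chi\Big(\frac{z-z_0}T\Big)-\chi\Big(\frac{z-z_1}T\Big)\Big],\qquad f(z)=\mathbb I\{z=z_0\}-\mathbb I\{z=z_1\}-v(z).$$
By Poisson summation, for $|t|\le\pi$,
$$\widehat f(t):=\sum_zf(z)e^{-itz}=(e^{-itz_0}-e^{-itz_1})(1-\widehat\chi(Tt)).$$
So $\widehat f$ vanishes on $[-1/T,1/T]$, and $|\widehat f(t)|\le\delta|t|$.

Since $\delta\le T$, the mean value theorem gives $|v(z)|\le C\delta T^{-2}(1+|z-z_b|/T)^{-3}$. Together with (1), this yields
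$$\sum_z|v(z)|\le C\delta/T,\qquad\sum_z|v(z)|\,h(|z-z_b|)\le C\delta\gamma(T). \tag{13}$$

Define $\lambda(z)=f(z)\binom nz/\binom n{z_0}$ on $\{0,\dots,n\}$. Since $\delta\le\sqrt n$, we have $\binom n{z_0}\ge c2^n/\sqrt n$, so the ratio of binomial coefficients is at most $C$. Also $\lambda(n-z)=-\lambda(z)$. The positive and negative parts of $\lambda$ are thus mirror images with a common mass $W$. Let $\mu_0=\lambda_+/W$ and $\mu_1=\lambda_-/W$.

We have $\lambda(z_0)=1-v(z_0)$, and $\lambda_+(z)\le C|v(z)|$ for $z\ne z_0$. If $C_1$ is large enough, (13) gives $W\ge1/2$ and assertion (a).

Before erasure, the difference between the two laws of $y$ is
$$\frac{f(|y|)}{W\binom n{z_0}}=\frac{2^n}{W\binom n{z_0}}\cdot\frac1{2\pi}\int_{-\pi}^\pi\widehat f(t)\,2^{-n}e^{it|y|}\,dt .$$
The complex measure $2^{-n}e^{it|y|}$ is a product measure. After erasure, each factor has $\ell_1$ norm $q+p\cos(t/2)\le e^{-pt^2/10}$. The distance between the erased laws is therefore at most
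$$C\sqrt n\int_{1/T}^\infty\delta t\,e^{-pnt^2/10}\,dt=\frac{5C\delta}{p\sqrt n}\,e^{-pn/(10T^2)} .$$
Assertion (b) follows from $\delta\le\sqrt{pn}$. ∎

**Proposition 6.** *Under the hypotheses of Lemma 5, let $n\le K/2$ and $B=K-n$. There are distributions $P_0,P_1$ on $\mathfrak S_K$ such that:*

*(a) both Bayes risks are at most $C_1B\delta\gamma(T)+nh(K)$;*

*(b) every ranking has excess risk at least $Bh(\delta)/20$ under one of them;*

*(c) any learner whose excess risk is below $Bh(\delta)/20$ with probability at least $2/3$, under each of them, uses at least $c\sqrt p\,e^{pn/(10T^2)}$ observations.*

*Proof.* Call the labels $1,\dots,B$ anchors, and call the other $n$ labels free. Under $P_b$, draw $Z\sim\mu_b$ and give anchor $k$ the rank $Z+k$. Assign the remaining ranks to the free labels uniformly at random. Let $s_b$ be any ranking with $s_b(k)=z_b+k$ for all anchors. Lemma 5(a) applied to $s_b$ gives (a).

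For (b), fix $b$. Let $H_k(r)=\mathbb Eh(|Z+k-r|)$. Let $H(r)=\mathbb Eh(|\sigma(l)-r|)$ for a free label $l$; this does not depend on $l$. Every ranking $s$ satisfies
$$\mathcal E(s)=\sum_{r=1}^KH(r)+\sum_{k=1}^B\big[H_k(s(k))-H(s(k))\big].$$
Fix $k$ and $r\in[K]$. Put $r_0=z_b+k$ and $\omega=h(|r-r_0|)$. We claim that
$$[H_k(r)-H_k(r_0)]-[H(r)-H(r_0)]\ge\omega/10 . \tag{14}$$

Condition on $Z$. If $Z\ne z_b$, each bracket has modulus at most $\omega$, by subadditivity. If $Z=z_b$, the first bracket equals $\omega$. To bound the second, suppose $r<r_0$; the case $r>r_0$ is symmetric. With probability $z_b/n\ge2/5$, the free label is uniform on $[z_b]$. The sorted distances from $r$ to the points of $[z_b]$ are termwise at most those from $r_0$, so this event contributes at most 0. The second bracket is therefore at most $3\omega/5$.

Averaging over $Z$, the left side of (14) is at least $0.9\cdot\frac25\omega-0.1\cdot2\omega\ge\omega/10$. This proves the claim.

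By (14), the excess risk of $s$ under $P_b$ is at least $\frac1{10}\sum_kh(|s(k)-z_b-k|)$. By subadditivity, the two excess risks sum to at least $Bh(\delta)/10$. This gives (b).

For (c), let $y$ indicate which free labels precede the anchors. Given the erased version of $y$, an observation can be simulated without knowing $b$. One deletes anchors independently and orders the surviving free labels uniformly on each side. Lemma 5(b) therefore bounds the total variation between the laws of one observation.

By (b), no output succeeds under both distributions. A successful learner thus requires total variation at least $1/3$ between the laws of its whole sample. Total variation is subadditive over independent observations, so (c) follows. ∎

### 8.6 Proofs of Theorems 2(ii) and 3(ii)

Both assertions follow from $N\ge1$ when $pL$, respectively $p\Lambda(C\rho)$, is below a constant, provided $c$ is small enough. We assume that these quantities are large.

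*Theorem 2(ii).* Take $\delta=1$ and $T=C_1$. Let $n$ be the largest odd integer at most $L/100$. Then $L/200\le n\le K/2$ and $T^2\le pn$. Since $K\le2B$, both Bayes risks are at most
$$C_1B+\frac K{100\,\varepsilon}\le B\Big(C_1+\frac1{50\,\varepsilon}\Big).$$
For $\varepsilon\le\varepsilon_0=1/(40C_1)$, the product of this bound with $\varepsilon$ is less than $B/20$. A factor $1+\varepsilon$ therefore implies excess risk below $B/20$, and Proposition 6(c) applies. ∎

*Theorem 3(ii).* Let $\rho'=20(C_1+2)\rho$. Choose a pair $(\delta,T)$, feasible for $\Lambda(\rho')$, such that
$$\frac{\kappa h(\delta)}{\rho'T^2}\ge\frac{\Lambda(\rho')}2 .$$
Feasibility gives $T>\delta$. Hence $h(T)\ge h(\delta)$, and so $T\ge\rho'\delta\ge C_1\delta$.

Let $n$ be the largest integer at most $\kappa h(\delta)/\rho'$ with the parity of $\delta$. Then $n\le K/2$. If $p\Lambda(\rho')\ge8$, then $n\ge\kappa h(\delta)/(2\rho')$, and so
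$$pn/T^2\ge p\Lambda(\rho')/4\ge1 .$$
Proposition 6 applies, and both Bayes risks are at most
$$\frac{(C_1B+K)\,h(\delta)}{\rho'}\le\frac{Bh(\delta)}{20\rho}.$$
A factor $\rho$ therefore implies excess risk below $Bh(\delta)/20$. By Proposition 6(c), $N(\rho)\ge c\sqrt p\,e^{p\Lambda(\rho')/40}$. ∎
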